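# Calibrated Aggregation: Byzantine-robust Federated Learning with Variance Reduction and Attacker-steered Client Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction and adaptive client selection save communication in federated learning, but Byzantine clients can corrupt the correction terms of the first and the scores of the second. We show that both remain usable under attack. In *calibrated aggregation*, the server takes a linear combination of per-client caches and fits its coefficients to a robust aggregator that it calls at rare random times. With $b$ Byzantine clients, $\tilde O(b)$ calls suffice however long training lasts, and the aggregator's error is inherited with leading constant one. The resulting optimizer, CALM, reaches every accuracy above the full-participation error floor of that aggregator. Under mean-square smoothness it does so with the optimal attack-free $\epsilon^{-3}$ leading term, plus an overhead independent of the initial suboptimality. We also determine, within a factor of four and for every honest score profile, how much inflated scores can hurt importance sampling.

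## 1 Introduction

A federated server can afford to hear from only a few clients per round. Without attacks, two tools make the most of those messages. Control variates reuse earlier information (Karimireddy et al., 2020; Cutkosky & Orabona, 2019). Selection rules favor informative clients (Fraboni et al., 2021; Chen et al., 2022).

With Byzantine clients and heterogeneous data, the gradient norm cannot be driven below an *error floor* (Karimireddy et al., 2022; Allouah et al., 2023b). Robust aggregators with small floors are designed to receive an accurate vector from every client. Sparse communication does not supply that.

Otsuka, Takezawa & Yamada (2025) bridged this gap for Bernoulli sampling. Their method, DeMoA, keeps one momentum vector per client and robustly aggregates all of them in each round. Its floor does not grow as participation falls. However, its guarantee requires order $n$ uploads for each step that gradient descent would take. They regard SCAFFOLD-type corrections as unsuitable because attackers can corrupt them, and they leave other selection schemes open. We ask whether the full-participation floor and the attack-free communication cost can be had together.

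**Our Contributions.**

- We prove a reduction that holds for arbitrary caches and any optimizer. Linear aggregation with occasional calibration tracks the honest average as well as a given robust procedure does, up to an adjustable additive term (Theorem 3.1).
- We derive convergence for unbiased selection rules combined with variance reduction (Theorem 3.2). The floor and breakdown condition are exactly those guaranteed under full participation, and the leading term is optimal even without attacks. If a constant factor in the floor is acceptable, the total overhead is $\tilde O(n)$ uploads (Corollaries 3.4 and 3.5).
- We give an importance sampling rule that is minimax optimal, up to a factor of four, against false scores (Theorem 3.3).

## 2 Preliminary

**Notations.** Of the $n$ clients, $b$ are Byzantine, with $1\le b<n/2$. The honest set is $\mathcal G$. We write $G=n-b$ and $\delta=b/n$. Honest client $i$ has loss $f_i(x)=\mathbb E f_i(x;\xi_i)$, and $f=\frac1G\sum_{i\in\mathcal G}f_i$.

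**Assumptions.** We start from the conditions used for DeMoA.

**Assumption 2.1.** The function $f$ is $L$-smooth and $f(x^0)-\inf f\le F$. Honest samples are drawn independently. Their gradients are unbiased with variance at most $\sigma^2$. For all $x$,
$$\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2+B^2\|\nabla f(x)\|^2 .$$

**Problem Definition.** The server seeks iterates whose mean squared gradient norm is at most $\epsilon^2$. It knows $b$ but not $\mathcal G$, and it holds no data. Byzantine clients collude and see everything that has happened, including the server's state and current honest messages. They cannot foresee randomness that has not yet been drawn. Missing messages count as zero.

### 2.1 Background: Robust Gradients under Full Participation

An aggregator is *$\kappa$-robust* if, for all inputs and every possible honest set,
$$\|\mathrm{Agg}(v_1,\dots,v_n)-\bar v\|^2\le\frac\kappa G\sum_{i\in\mathcal G}\|v_i-\bar v\|^2,\qquad \bar v=\frac1G\sum_{i\in\mathcal G}v_i .$$
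Every such aggregator has $\kappa\ge b/(n-2b)\ge 1/G$. The order $\kappa=O(\delta)$ is attainable when $\delta$ is bounded away from $1/2$ (Allouah et al., 2023a). We need only the following abstraction.

**Definition 2.2.** A *$(\rho,\beta)$-reference* is a procedure that, given $x$, returns $y$ with
$$\mathbb E\|y-\nabla f(x)\|^2\le\rho^2+\beta\|\nabla f(x)\|^2,$$
conditionally on any history and under any attack.

If $\beta<1$, gradient descent that calls the reference at every step reaches any $\epsilon^2>\rho^2/(1-\beta)$ (Lemma A.1). Applying $\mathrm{Agg}$ to the exact gradients of all clients gives the breakdown condition $\kappa B^2<1$ and the floor
$$\kappa\zeta^2/(1-\kappa B^2).\tag{1}$$

### 2.2 Background: Client Selection and Variance Reduction

Let $u=(u_i)_{i\in\mathcal G}$ be independent random messages held by the honest clients.

**Definition 2.3.** A *sampler* with budget $s$ gives the server vectors $\hat u_1,\dots,\hat u_n$ using at most $s$ vector uploads in expectation. Let $|\cdot|$ be a seminorm on random families $u$, and let $\chi\ge1$. The sampler has *profile* $(|\cdot|,\chi)$ if, given any history and under any attack, the honest errors $z_i=\hat u_i-\mathbb Eu_i$ have mean zero and
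$$\mathbb E\Big\|\frac1G\sum_{i\in\mathcal G}z_i\Big\|^2\le\frac{|u|^2}{s},\qquad \frac1{G^2}\sum_{i\in\mathcal G}\mathbb E\|z_i\|^2\le\frac{\chi|u|^2}{s}.\tag{2}$$

Two seminorms will be used:
$$|u|_1^2=\mathbb E\Big(\frac1G\sum_{i\in\mathcal G}\|u_i\|\Big)^2\ \le\ |u|_2^2=\frac1G\sum_{i\in\mathcal G}\mathbb E\|u_i\|^2 .$$
Bernoulli, multinomial and clustered sampling have profile $(2|\cdot|_2,1)$, even if attackers influence the clusters (Lemma B.1).

**Assumption 2.4.** In the seminorm of the sampler, for all $x,x'$,
$$\big|(\nabla f_i(x;\xi_i))_i\big|^2\le Z^2+\Gamma^2\|\nabla f(x)\|^2,\qquad \big|(\nabla f_i(x;\xi_i)-\nabla f_i(x';\xi_i))_i\big|\le\Lambda\|x-x'\| .$$

For $2|\cdot|_2$, Assumption 2.1 gives the first inequality with $Z^2=4(\sigma^2+\zeta^2)$ and $\Gamma^2=4(1+B^2)$. The second is the usual mean-square smoothness with constant $\bar L=\Lambda/2$.

### 2.3 Why the Two Do Not Combine Directly

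Suppose the honest caches have uncorrelated errors and their average has mean squared error $v$. A typical single cache then has mean squared error $Gv$. The guarantee of a robust aggregator therefore contains a term of order $\kappa Gv\ge bv$. Aggregating the caches robustly thus multiplies the sampling variance in the bound by the number of attackers.

Importance sampling has a further weakness. If probabilities are proportional to reported norms, attackers who report huge norms can take the whole budget.

## 3 Proposed Method

### 3.1 Main Idea: Calibrated Aggregation

Let $m_i^t$ be the cache of client $i$ at step $t$. The server would like to use
$$\bar m^t=\sum_{i=1}^n w_i^*m_i^t,\qquad w_i^*=\mathbf 1\{i\in\mathcal G\}/G .$$
The unknown vector $w^*$ is the same at every step. Predicting $\bar m^t$ is therefore online linear regression, with caches as features and answers of the reference as labels.

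The labels have adversarial bias, so we use the least-mean-squares update, which does not amplify the energy of label errors (Hassibi et al., 1996). The labels are also expensive, so we request them at random, after the caches are fixed.

### 3.2 Algorithm: CALM

**Algorithm 1 (calibrated aggregation).** The parameters are $A,\lambda>0$ and an integer $J\ge1$. Initially $w_i=1/n$, $E_i=0$ and $A_i=A$. Given $m_1^t,\dots,m_n^t$:

1. Add $\|m_i^t\|^2$ to $E_i$. If $E_i>A_i$, *reset* client $i$: set $w_i=0$ and double $A_i$ until $A_i\ge E_i$.
2. If $A_i>2^JA$, *expel* client $i$ by setting $\gamma_i=0$. Otherwise set $\gamma_i=\lambda/A_i$.
3. Compute $q^t=\sum_i\gamma_i\|m_i^t\|^2$. If $q^t\ge1$, call the reference and output its answer $g^t=y^t$.
4. If $q^t<1$, output $g^t=\sum_iw_im_i^t$. With probability $q^t$, also call the reference and update
$$w_i\leftarrow w_i-\frac{\gamma_i}{q^t}\langle m_i^t,\,g^t-y^t\rangle\quad\text{for all } i.$$

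**Algorithm 2 (CALM: Calibrated Aggregation by Linear Mixing).** Each client initializes $m_i^0$ with the mean of $k_0$ stochastic gradients at $x^0$. For $t=0,\dots,T-1$:

1. If $t\ge1$, apply the sampler to the messages
$$u_i^t=\nabla f_i(x^t;\xi_i^t)-(1-\alpha)\nabla f_i(x^{t-1};\xi_i^t),$$
and set $m_i^t=(1-\alpha)m_i^{t-1}+\hat u_i^t$ on the server.
2. Obtain $g^t$ from Algorithm 1, with the reference queried at $x^t$.
3. Set $x^{t+1}=x^t-\eta g^t$.

The messages are those of STORM (Cutkosky & Orabona, 2019). The decaying per-client cache is that of DeMoA.

**Why reset to zero?** An attacker could enlarge its cache to force frequent calls. Doubling $A_i$ limits this. Zero is the correct weight for an attacker, so resetting it costs nothing in the analysis. Resetting an honest client has a cost bounded by that client's own $E_i$.

**Selection from untrusted scores.** In the *capped sampler*, each client reports a score $a_i\ge0$, and honest clients report $\|u_i\|$. Let $\mathcal T$ contain the $b$ largest reports, and let $S=\sum_{j\notin\mathcal T}a_j$. Clients upload independently with probabilities
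$$p_i=\min\Big\{1,\frac s{2b}\Big\}\quad(i\in\mathcal T),\qquad p_i=\min\Big\{1,\frac{sa_i}{2S}\Big\}\quad(i\notin\mathcal T),\tag{3}$$
where $0/0=0$. The server sets $\hat u_i=u_i/p_i$ after an upload and $\hat u_i=0$ otherwise.

### 3.3 Theoretical Analysis

#### 3.3.1 Main Results

At every step, let $y^t$ be the answer that the reference would give if called. Given the history through $m^t$, it is independent of the coin in Step 4.

The *protected run* is the hypothetical execution in which Step 2 never expels an honest client. It is a device for the analysis, coupled to the real run through the same randomness.

**Theorem 3.1 (No amplification).** Let the caches and reference answers be generated in any adaptive way. In the protected run, put $\mathcal E=\mathbb E\sum_{t<T}\sum_{i\in\mathcal G}\|m_i^t\|^2$. Then
$$\mathbb E\sum_{t<T}\|g^t-\bar m^t\|^2\ \le\ \mathbb E\sum_{t<T}\|y^t-\bar m^t\|^2+\frac{bA+4\mathcal E}{\lambda G^2}.\tag{4}$$
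The expected number of calls in this run is at most $\lambda\big(\mathcal E/A+b(J+1)\big)$. The real run differs from it with probability at most $\mathcal E/(2^JA)$.

Nothing is assumed about Byzantine caches. The sampler and the optimizer do not appear in the statement.

**Theorem 3.2 (Convergence).** Suppose Assumptions 2.1 and 2.4 hold for a sampler with budget $s$ and profile $(|\cdot|,\chi)$. Let the reference satisfy $\rho^2+\beta\epsilon^2\le(1-\theta)\epsilon^2$ for some $\theta\in(0,1]$. Fix $\phi\in(0,1)$ and define
$$H^2=\Gamma^2+\frac{Z^2}{\epsilon^2},\qquad R=\chi+\frac{1+B^2+\zeta^2/\epsilon^2}{G},\qquad\omega=\Big(\frac\theta{36}\Big)^2 .$$
Run CALM with
$$\alpha=\min\Big\{1,\frac{\omega s}{H^2}\Big\},\quad \eta=\min\Big\{\frac1{2L},\frac{\omega s}{\Lambda H}\Big\},\quad T=\Big\lceil\max\Big\{\frac1\alpha,\frac{8F}{\eta\theta\epsilon^2}\Big\}\Big\rceil,$$
$$k_0=1+\Big\lfloor\frac{\sigma^2}{G\omega\epsilon^2}\Big\rfloor,\quad A=\frac{2RG^2T\epsilon^2}{b},\quad\lambda=\frac R\omega,\quad J=\Big\lceil\log_2\frac b\phi\Big\rceil .$$
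Then there is an event $\mathcal K$ of probability at least $1-\phi$ such that
$$\mathbb E\Big[\mathbf 1_{\mathcal K}\,\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2\Big]\le\epsilon^2.\tag{5}$$
Moreover,
$$T=O\Big(1+\frac{LF}{\theta\epsilon^2}+\frac{\Lambda FH}{\theta^3s\epsilon^2}+\frac{H^2}{\theta^2s}\Big),\qquad \mathbb E[\mathbf 1_{\mathcal K}\cdot\text{calls}]=O\Big(\frac{Rb}{\theta^2}\log\frac{2b}\phi\Big).$$
If $\alpha=1$, one may take $\eta=1/(2L)$ and drop the condition involving $\Lambda$.

For independent selection with honest scores $a$, the relevant cost is $M=\sum_{i\in\mathcal G}a_i^2/p_i$. This is the quantity that Chen et al. (2022) minimize without attacks.

**Theorem 3.3 (Price of false scores).** For honest scores $a\in\mathbb R_+^G$, let
$$\Psi(a)=\frac1s\max\big\{\|a\|_1^2,\ s\|a\|_2^2,\ b\|a\|_2^2\big\}.$$

1. Rule (3) has $\sum_ip_i\le s$ and $M\le4\Psi(a)$ under every attack. It has profile $\chi=1$ and
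$$|u|^2=2|u|_1^2+\frac{\max\{2b,s\}}G|u|_2^2 .$$
2. Take any rule that maps reports to probabilities with $\sum_ip_i\le s$. For every $a$, some placement of the honest clients and some false reports force $M\ge\Psi(a)$.

In the corollaries, costs are expectations on $\mathcal K$ and include initialization and all calibration.

**Corollary 3.4 (Bernoulli participation, exact floor).** Let clients participate independently with probability $p$ and use one sample per round. Suppose Assumption 2.1 and mean-square smoothness hold. Let $\mathrm{Agg}$ be $\kappa$-robust with $\kappa(\zeta^2+B^2\epsilon^2)\le(1-2\theta)\epsilon^2$ for some $\theta\in(0,\frac12]$. Then CALM achieves (5) in
$$O\Big(\frac{LF}{\epsilon^2}+\frac{\bar LF\,(\sigma+\zeta+(1+B)\epsilon)}{pn\,\epsilon^3}+\frac bp\Big(\log n+\frac{\kappa\sigma^2}{\epsilon^2}\Big)\log\frac{2b}\phi\Big)$$
rounds, with a hidden factor of order at most $\theta^{-4}$. If $\kappa B^2<1$, a valid $\theta$ exists for every $\epsilon^2$ above the floor (1).

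**Corollary 3.5 (Nearly linear overhead).** Suppose Assumptions 2.1 and 2.4 hold for a sampler with $s=\chi=1$, such as (3). Let $\delta\le1/4$ and $\delta(\zeta^2+B^2\epsilon^2)\le\epsilon^2/2304$. If the server may request minibatch gradients from clients of its choice, CALM achieves (5) with
$$O\Big(\frac{(L+\Lambda H)F}{\epsilon^2}+H^2+n\log^2\frac{2b}\phi\Big)$$
vector uploads. Initialization and calibration use $O\big((n+b\sigma^2/\epsilon^2)\log^2(2b/\phi)\big)$ stochastic gradients in total.

#### 3.3.2 Discussion

**Comparison to prior works.** For small $p$, the terms proportional to $F$ in DeMoA's round bound are
$$\frac{LF}{p\epsilon^2}+\frac{LF(\sigma^2+\zeta^2)}{pn\epsilon^4}+\frac{\kappa LF\sigma^2}{p\epsilon^4}.$$
Corollary 3.4 removes $1/p$ from the first term and lowers the exponent of the second. It replaces the third by a term independent of $F$.

Only the lower exponent needs mean-square smoothness. Without it, average enough rounds at each point to make $\alpha=1$. For fixed $\theta$, this takes $O\big(LF\epsilon^{-2}(1+H^2/(pn))\big)$ rounds plus the same overhead.

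**Optimality.** With identical clients and no attack, $\Omega(\bar LF\sigma/\epsilon^3)$ samples are necessary (Arjevani et al., 2023). This matches the noise term of Corollary 3.4. For linear-span methods, no selection rule improves the worst-case upload count $\Lambda HF/\epsilon^2$ (Proposition D.1). A reduction as general as Theorem 3.1 needs $\Omega(b)$ calls (Proposition D.2).

**Non-vanishing term.** Theorem 3.2 inherits the floor of any reference. An aggregator whose error depends on the largest covariance eigenvalue, rather than the trace, passes that smaller floor to CALM. An aggregator that is expensive to compute runs only at calibration steps.

**What selection gains under attack.** Suppose only a fraction $r$ of honest clients have nonzero messages, with the set changing over time. Then $|u|_1^2\le r|u|_2^2$. Rule (3) multiplies the uniform-sampling value of $\Lambda H$ by $O(r+\delta+s/n)$. By Theorem 3.3, no score-based rule can guarantee to reduce $M$ below $\delta$ times its uniform-sampling value.

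**Limitations.** We do not claim that the additive overheads or the powers of $\theta$ are optimal. The overhead in Corollary 3.4 can dominate in short runs with many attackers. Like DeMoA, CALM stores one vector per client and assumes a fixed Byzantine set. Rule (3) saves uploads, but every client must compute and report a score.

## 4 Related Work

**Byzantine-robust FL with partial participation.** Besides DeMoA, Allouah et al. (2024) study samples large enough to contain an honest majority. Malinovsky et al. (2024) add clipping to Byz-VR-MARINA (Gorbunov et al., 2023) and tolerate Byzantine-majority rounds. Their stepsize retains a Byzantine term that does not shrink with $n$. Wijethilake et al. (2026) and Tijani et al. (2026) propose robust selection rules. We know of no earlier optimal-rate guarantee when attackers supply the selection scores.

**Use of history and trusted information.** Alistarh et al. (2018) and Allen-Zhu et al. (2021) filter clients over time with homogeneous data. Kane et al. (2024) bound the total error of online robust mean estimation under a stability condition, with a $\log T$ loss. ByGARS (Regatti et al., 2020) is closest to our aggregation rule: it learns linear reputation weights from trusted server data. Gorbunov et al. (2022) check gradients at random by recomputing them on shared data. The $\Omega(\kappa LF\sigma^2/\epsilon^4)$ bound of Shi et al. (2025) covers methods that move in the span of robust aggregates. CALM is outside that class.

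**Online regression.** The energy identity behind (4) is classical (Hassibi et al., 1996; Cesa-Bianchi et al., 1996). Random label requests come from label-efficient prediction (Cesa-Bianchi et al., 2005). Norm-proportional updates appear in randomized Kaczmarz (Strohmer & Vershynin, 2009), and per-feature rescaling in Ross et al. (2013). Our additions are the use of a robust aggregator as the label source and a bound that is free of the size of Byzantine features.

## 5 Conclusion

A robust aggregator need not see the noisy messages of a communication-efficient method. It is enough to use it occasionally to calibrate linear weights. Control variates and score-based selection then work under attack without raising the error floor. The optimal additive overhead remains open.

## A Analysis of CALM

All expectations in this appendix refer to the protected run. For a sequence $v^t$, write $[\![v]\!]^2=\frac1T\sum_{t<T}\mathbb E\|v^t\|^2$. Put $X=[\![\nabla f(x)]\!]^2$ and $Y=[\![g]\!]^2$.

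**Lemma A.1 (Descent).** If $\eta\le1/(2L)$, then
$$X+\frac Y2\le\frac{2F}{\eta T}+[\![g-\nabla f(x)]\!]^2 .$$

*Proof.* Smoothness and polarization give
$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\frac\eta2(1-L\eta)\|g^t\|^2+\frac\eta2\|g^t-\nabla f(x^t)\|^2 .$$
Sum over $t$, use $f(x^0)-f(x^T)\le F$, and take expectations. ∎

### A.1 Aggregation Error

*Proof of Theorem 3.1.* Define
$$\Phi=\sum_{i:\gamma_i>0}\frac{(w_i-w_i^*)^2}{\gamma_i},$$
with $\gamma_i=\lambda/A$ at the start. An expelled client is Byzantine, and its weight stays at $0=w_i^*$. Initially,
$$\Phi=\frac A\lambda\Big(G\Big(\frac1n-\frac1G\Big)^2+\frac b{n^2}\Big)=\frac{Ab}{\lambda nG}\le\frac{Ab}{\lambda G^2}.$$

*Resets.* Steps 1 and 2 change a client's term only when that client is reset. A Byzantine term becomes zero. An honest term becomes $A_i/(\lambda G^2)$, where the new value satisfies $A_i<2E_i$. Successive values of $A_i$ at least double, so they sum to at most four times the final $E_i$. Resets therefore add at most $4\mathcal E/(\lambda G^2)$ to $\Phi$ in expectation.

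*Calibration.* Let $\mathcal F_t$ be the history through Step 2 at time $t$. Let $\Phi_t$ and $\Phi_t^+$ be the potential before and after Steps 3 and 4. We claim
$$\mathbb E\big[\Phi_t^++\|g^t-\bar m^t\|^2\mid\mathcal F_t\big]\le\Phi_t+\mathbb E\big[\|y^t-\bar m^t\|^2\mid\mathcal F_t\big].\tag{6}$$

If $q^t\ge1$, then $g^t=y^t$ and the weights do not change, so (6) holds. If $q^t=0$, every unexpelled cache is zero, so $g^t=\bar m^t=0$ and (6) holds again.

Suppose $0<q^t<1$, and put $d=g^t-y^t$. We have $g^t-\bar m^t=\sum_{i:\gamma_i>0}(w_i-w_i^*)m_i^t$. If the reference is called, Cauchy–Schwarz and the definition of $q^t$ give
$$\begin{aligned}
\Phi_t^+-\Phi_t&=-\frac2{q^t}\langle g^t-\bar m^t,d\rangle+\frac1{(q^t)^2}\sum_i\gamma_i\langle m_i^t,d\rangle^2\\
&\le\frac{\|d\|^2-2\langle g^t-\bar m^t,d\rangle}{q^t}
=\frac{\|y^t-\bar m^t\|^2-\|g^t-\bar m^t\|^2}{q^t}.
\end{aligned}$$
The call has conditional probability $q^t$ and is conditionally independent of $y^t$. This proves (6).

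If the right side of (4) is finite, induction shows that each potential has finite expectation. Summing (6), adding the reset costs and using $\Phi\ge0$ gives (4).

*Calls.* The expected number of calls is at most $\mathbb E\sum_tq^t$. Since $A_i\ge A$, honest clients contribute at most $\lambda\mathcal E/A$.

Fix a Byzantine client and a value of $A_i$. Over the steps that use this value, $\sum_t\|m_i^t\|^2\le A_i$, so these steps contribute at most $\lambda$. The client uses at most $J+1$ values before expulsion.

*Coupling.* The two runs separate only if some honest $E_i$ exceeds $2^JA$ in the protected run. Markov's inequality gives the stated probability. ∎

### A.2 Error Analysis

Put $e_i^t=m_i^t-\nabla f_i(x^t)$, and define
$$V=[\![\bar m-\nabla f(x)]\!]^2,\qquad V'=\frac1{G^2}\sum_{i\in\mathcal G}[\![e_i]\!]^2 .$$

**Lemma A.2.** Both $V$ and $V'/\chi$ are at most
$$\frac{\sigma^2}{Gk_0\alpha T}+\frac{2\alpha}s(Z^2+\Gamma^2X)+\frac{2(1-\alpha)^2\Lambda^2\eta^2}{\alpha s}\,Y .$$

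*Proof.* Let $t\ge1$, and condition on the history just before the samples $\xi_i^t$ are drawn. Then $\mathbb Eu_i^t=\nabla f_i(x^t)-(1-\alpha)\nabla f_i(x^{t-1})$. Hence
$$e_i^t=(1-\alpha)e_i^{t-1}+z_i^t,$$
where $z_i^t$ is the mean-zero error of Definition 2.3. Write
$$u_i^t=\alpha\nabla f_i(x^t;\xi_i^t)+(1-\alpha)\big(\nabla f_i(x^t;\xi_i^t)-\nabla f_i(x^{t-1};\xi_i^t)\big).$$
The triangle inequality and Assumption 2.4 give
$$|u^t|^2\le D_t:=2\alpha^2\big(Z^2+\Gamma^2\|\nabla f(x^t)\|^2\big)+2(1-\alpha)^2\Lambda^2\eta^2\|g^{t-1}\|^2 .$$

Let $v_t$ denote either $\mathbb E\|\frac1G\sum_{i\in\mathcal G}e_i^t\|^2$ or $\frac1{\chi G^2}\sum_{i\in\mathcal G}\mathbb E\|e_i^t\|^2$. By (2),
$$v_t\le(1-\alpha)v_{t-1}+\mathbb ED_t/s .$$
Also $v_0\le\sigma^2/(Gk_0)$. Summing gives $\alpha\sum_{t<T}v_t\le v_0+\sum_{1\le t<T}\mathbb ED_t/s$. Divide by $\alpha T$. ∎

### A.3 Final Bound

*Proof of Theorem 3.2.* All second moments used below are finite. Indeed, if $x^0,\dots,x^t$ are square integrable, so are the honest caches and reference answers through time $t$. By (4), so are $g^t$ and $x^{t+1}$.

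Set $U=\max\{\epsilon^2,X+Y/2\}$. Then
$$\rho^2+\beta X\le(1-\theta)U,\qquad Z^2+\Gamma^2X\le H^2U,\qquad Y\le2U .$$
The three terms in Lemma A.2 are at most $\omega U$, $2\omega U$ and $4\omega U$. For the third, either $\alpha=1$ and the term vanishes, or $\Lambda^2\eta^2\le\omega^2s^2/H^2=\omega\alpha s$. Thus
$$V\le7\omega U,\qquad V'\le7\omega\chi U\le\chi U .$$
By Assumption 2.1,
$$\frac{\mathcal E}{G^2T}\le2V'+\frac2G\big(\zeta^2+(1+B^2)X\big)\le2RU.\tag{7}$$
Substituting $A$ and $\lambda$ into (4) gives
$$[\![g-\bar m]\!]^2\le[\![y-\bar m]\!]^2+10\omega U .$$
Two uses of the triangle inequality now yield
$$\begin{aligned}
[\![g-\nabla f(x)]\!]&\le[\![y-\nabla f(x)]\!]+2\sqrt V+\sqrt{10\omega U}\\
&\le\big(\sqrt{1-\theta}+9\sqrt\omega\big)\sqrt U\le(1-\theta/4)\sqrt U .
\end{aligned}$$
By Lemma A.1 and the choice of $T$,
$$X+Y/2\le\tfrac\theta4\epsilon^2+\big(1-\tfrac\theta4\big)U .$$
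If $U>\epsilon^2$, this says $U<U$. Hence $U=\epsilon^2$, and $X\le\epsilon^2$.

Now (7) gives $\mathcal E\le bA$. By Theorem 3.1, the protected run makes at most $\lambda b(J+2)$ calls in expectation. The event $\mathcal K$ that the two runs coincide has probability at least $1-b2^{-J}\ge1-\phi$. Since gradient norms and costs are nonnegative, their bounds transfer to the real run on $\mathcal K$. The bound on $T$ follows from its definition. ∎

## B Analysis of Client Selection

**Lemma B.1.** For $s\le n$, both of the following samplers have profile $(2|\cdot|_2,1)$:

- Independent inclusion of each client with probability $s/n$.
- Independent draws from distributions $\pi_1,\dots,\pi_s$ with $\sum_j\pi_j(i)=s/n$ for every $i$. Attackers may choose these distributions before the draws.

In both cases $\hat u_i=(n/s)N_iu_i$, where $N_i$ counts the selections of $i$.

*Proof.* Write $z_i=(\hat u_i-u_i)+(u_i-\mathbb Eu_i)$. The first part has mean zero given all messages and distributions, so the parts are orthogonal.

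Consider either left side of (2), multiplied by $G^2$. Variances add over independent draws, and each is at most the corresponding second moment. The first part therefore contributes at most $\frac ns\sum_{i\in\mathcal G}\mathbb E\|u_i\|^2$. By independence of honest messages, the second contributes at most $\sum_{i\in\mathcal G}\mathbb E\|u_i\|^2$. Finally, $(n/s+1)/G\le4/s$. ∎

*Proof of Theorem 3.3.* **Part 1.** Each of the two groups in (3) receives total probability at most $s/2$. Since $S$ is the sum of the $n-b$ smallest reports, $S\le\|a\|_1$. For honest $i$,
$$\frac{a_i^2}{p_i}\le\begin{cases}a_i^2\max\{1,2b/s\},&i\in\mathcal T,\\ a_i^2+2Sa_i/s,&i\notin\mathcal T.\end{cases}$$
Summing gives
$$M\le\frac{2\|a\|_1^2+\max\{2b,s\}\|a\|_2^2}{s}\le4\Psi(a).$$
Given the messages and reports, the honest $\hat u_i$ are independent with means $u_i$. Hence the $z_i$ are centered and uncorrelated. Both left sides of (2) are then at most $\mathbb EM/G^2$, which gives the profile.

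**Part 2.** Assume $a\ne0$, and let $b_j=\lfloor ba_j^2/\|a\|_2^2\rfloor$. Then $\sum_jb_j\le b$. Form $G$ groups, where group $j$ has $1+b_j$ clients that all report $a_j$. Any remaining clients are Byzantine and report zero.

Let $P_j$ be the total probability assigned to group $j$. In each group, make a client with the smallest probability the honest one. By Cauchy–Schwarz,
$$M\ge\sum_j\frac{(1+b_j)a_j^2}{P_j}\ge\frac1s\Big(\sum_ja_j\sqrt{1+b_j}\Big)^2 .$$
Since $1+b_j\ge\max\{1,ba_j^2/\|a\|_2^2\}$, this is at least $\max\{\|a\|_1^2,b\|a\|_2^2\}/s$. Finally, $p_i\le1$ gives $M\ge\|a\|_2^2$. ∎

## C Constructing the Reference

*Proof of Corollary 3.4.* To answer a call at $x$, pause training until each client has participated $k$ times. Apply $\mathrm{Agg}$ to the clients' $k$-sample mean gradients. This takes $O((k+\log n)/p)$ rounds in expectation.

Split the error into the deviation from the honest input mean and the noise of that mean. Young's inequality gives
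$$\mathbb E\|y-\nabla f(x)\|^2\le\Big(1+\frac\theta2\Big)\kappa\Big(\zeta^2+B^2\|\nabla f(x)\|^2+\frac{\sigma^2}k\Big)+\Big(1+\frac2\theta\Big)\frac{\sigma^2}{Gk}.$$
Since $1/G\le\kappa$ and $\theta\le1/2$, the noise terms total at most $4\kappa\sigma^2/(\theta k)$. Take $k=1+\lfloor8\kappa\sigma^2/(\theta\epsilon)^2\rfloor$. Then
$$\rho^2+\beta\epsilon^2\le(1+\theta/2)(1-2\theta)\epsilon^2+\theta\epsilon^2/2\le(1-\theta)\epsilon^2 .$$

Apply Theorem 3.2 and Lemma B.1 with $s=pn$. The bound $B^2+\zeta^2/\epsilon^2\le1/\kappa\le G$ gives $R\le3$ and $H^2/n=O(1+\kappa\sigma^2/\epsilon^2)$. The term $H^2/(\theta^2s)$ and the initialization are therefore dominated by the bound on calibration rounds. Adding the costs proves the claim. ∎

*Proof of Corollary 3.5.* We combine bucketing (Karimireddy et al., 2022) with the median device of Nemirovski & Yudin (1983). Put
$$h=\lfloor1/(4\delta)\rfloor\ge1/(8\delta),\qquad k=1+\lfloor2304\,\delta\sigma^2/\epsilon^2\rfloor .$$
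A bucket consists of $h$ independent uniform draws of clients. Each drawn client returns a fresh $k$-sample mean gradient at $x$.

With probability at least $3/4$, all clients in a bucket are honest. Conditional on this, their average has mean squared error at most $8\delta D$, where
$$D=\zeta^2+B^2\|\nabla f(x)\|^2+\sigma^2/k .$$
Call a bucket *good* if it is all honest and its error is at most $r=\sqrt{64\delta D}$. By Markov's inequality, buckets are good independently with probability at least $21/32$. By Hoeffding's inequality, more than half of $\ell$ buckets are good, except with probability $e^{-\ell/21}$.

Among balls centered at bucket averages, find a smallest one that contains more than half of the averages. Return its center. If more than half of the buckets are good, this ball has radius at most $2r$ and contains a good average. The squared error is then at most $9r^2=576\,\delta D$.

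For the analysis, replace the answer by $\nabla f(x)$ whenever the good buckets lack a majority. The modified procedure is a reference with $\rho^2+\beta\epsilon^2\le\epsilon^2/2$. Apply Theorem 3.2 with $\theta=1/2$ and failure probability $\phi/2$, noting that $R\le3$.

As shown in A.3, its protected run makes $O(b\log(2b/\phi))$ calls in expectation. With $\ell=O(\log(2b/\phi))$, the probability that any answer is replaced is at most $\phi/2$. Remove this event from $\mathcal K$.

Each call uses $h\ell$ uploads and $hk\ell$ samples, and $bh\le n/4$. Initialization uses $n$ uploads and $O(n+\sigma^2/\epsilon^2)$ samples. Adding the at most $T$ expected training uploads completes the proof. ∎

## D Lower Bounds

The first bound is the direct-sum argument of Fang et al. (2018). We include it to show that it is unaffected by how clients are selected.

A *linear-span method* starts at zero and keeps its query points and output in the span of earlier uploads. Each honest upload is a linear combination of one client's gradients at such points.

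**Proposition D.1.** Let $m$ divide $G$. There is a noiseless instance with initial gap at most $F$, mean-square smoothness $\bar L$, and
$$\frac1G\sum_{i\in\mathcal G}\|\nabla f_i\|^2=m\|\nabla f\|^2,$$
on which every linear-span method needs at least $mK/2$ uploads to find a point with $\|\nabla f\|\le\epsilon$. Here $K=\lfloor\bar LF/(3648\sqrt m\,\epsilon^2)\rfloor$.

Our samplers with $s\le n$ satisfy $\Lambda H\le4\bar L\sqrt m$ on this instance. For $K\ge1$, the bound is thus $\Omega(\Lambda HF/\epsilon^2)$.

*Proof.* Assume $K\ge1$. Carmon et al. (2020) construct $\psi:\mathbb R^K\to\mathbb R$ with the following properties (see Arjevani et al., 2023, Lemma 2):

- $\psi(0)-\inf\psi\le12K$, and $\nabla\psi$ is $152$-Lipschitz.
- If $z$ is supported on the first $j$ coordinates, then $\nabla\psi(z)$ is supported on the first $j+1$.
- If $z_K=0$, then $\|\nabla\psi(z)\|>1$.

Split the honest clients into $m$ equal groups and $x$ into $m$ blocks. Give group $j$ the loss $(a^2/\mu)\,\psi(\mu x_{(j)}/a)$, where $a^2=2m\epsilon^2$ and $\mu=\bar L\sqrt m/152$. Attackers send zeros.

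The gap is at most $12Ka^2/\mu\le F$. Orthogonality of the blocks gives the smoothness bound and the gradient identity.

Each upload exposes at most one new coordinate, whichever client is selected. After fewer than $mK/2$ uploads, more than half of the blocks still have last coordinate zero. Hence $\|\nabla f\|^2>a^2/(2m)=\epsilon^2$. ∎

**Proposition D.2.** Consider a procedure that sees the caches and may call the exact reference $y^t=\bar m^t$. Suppose it guarantees
$$\mathbb E\sum_t\|g^t-\bar m^t\|^2\le\frac{\mathcal E}{2G^2}$$
for all cache sequences with $\mathcal E=b$. Then it makes at least $b/2$ calls in expectation on some such sequence.

*Proof.* Form $b$ disjoint pairs of clients. In each pair, independently choose a uniform member to be Byzantine. At step $t$, the members of pair $t$ hold the scalars $+1$ and $-1$, and all other caches are zero. Then $\mathcal E=b$.

The value $\bar m^t=\pm1/G$ has a uniform sign that is independent of everything seen before a call at step $t$. Each step without a call therefore costs at least $1/G^2$ in expectation. The guarantee allows at most $b/2$ such steps in expectation. ∎
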